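# Robust estimation for the spatial autoregressive model with missing and false links: sharp thresholds without side information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the row-normalized spatial autoregressive model when one cross-section and one corrupted copy of a sparse network are observed. Each pair of units is recorded as linked independently, with probability $\alpha+\pi$ if it is linked and $\alpha$ otherwise. We assume independent and identically distributed continuous covariates that are independent of the network and the errors, a nonzero regression vector, and a spatial coefficient $\rho$ bounded inside $(0,1)$. The network satisfies a moment condition, and a positive fraction of its units have at least two neighbors. Put $\kappa=\pi^2/(\pi+n\alpha)$. Without knowing $\pi$ or $\alpha$, we estimate the coefficients and both rates with error $O_p\{(n\kappa^3)^{-1/2}\}$, provided the errors have enough moments. With exponential squared weights, consistency needs only tightness of the reduced-form errors. We then find the exact limits of estimation over directed networks with out-degree at most $\Delta\ge3$, allowing units without neighbors and heteroskedastic errors with bounded first moments. Uniformly consistent estimation of $\rho$ is possible if and only if $n\kappa^s\to\infty$. Here $s=2$ for known rates, $s=3$ for unknown common rates, and $s=\Delta$ when the rates vary across links within a constant factor.

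*Keywords:* Spatial autoregressive model; Inaccurate weight matrix; Exponential squared loss; Consistency threshold; Variable selection

## 1. Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973),
$$Y=\rho WY+X\beta+\varepsilon, \tag{1}$$
treats the weight matrix $W$ as known, although it is often the least reliable part of the data. Song et al. (2021) combined the exponential squared loss of Wang et al. (2013) with the adaptive lasso, and tested the method on matrices whose links had been deleted or added at random. Variable selection survived this damage, but the estimate of $\rho$ did not. In their Table 4, with $\rho\approx0.5$ and $n=360$, deleting 30%, 50% and 80% of the links gives estimates 0.43, 0.38 and 0.25. Adding 50% false links gives 0.27. Their theory does not cover errors in $W$. We ask whether $\rho$ can be recovered from data of this kind, and how much damage is too much.

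Existing corrections use further information. The closest work is Lewbel et al. (2026), who adjust two-stage least squares for randomly misclassified links. They learn the error rates from repeated reports on a pair, coming from two measurements or from the two ends of an undirected link. Chandrasekhar and Lewis (2011) and Boucher and Houndetoungan (2025) use an estimable distribution of the network. Hayes and Levin (2026) need one noisy network but assume low rank, and Li et al. (2026) denoise a matrix with low-rank or sparse structure. Lewbel et al. (2024) show that asymptotically negligible link errors can be ignored. Hoshino (2026) reduces the bias caused by general network errors, with an estimator that converges to a pseudo-true value. For treatment spillovers, Hardy et al. (2019) fit a parametric mixture to one mismeasured network.

One noisy network does not identify its own error rates (Chang et al., 2022). We show that the responses supply what is missing. The price is that our covariates must behave like randomized ones, which Lewbel et al. (2026) do not require. Under Assumptions 1–3 below, our contributions are as follows.

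1. We estimate $\rho$, $\beta$ and both link error rates from one directed or undirected network, without repeated reports or a model of link formation. With enough error moments, the rate is root-$n$ for any fixed fraction of missing links below one and any bounded mean number of false links per unit. The errors may be dependent and need not be centered.
2. We determine exactly when $\rho$ is uniformly estimable over directed networks of out-degree at most $\Delta$. Without false links, the number of recorded links must be of larger order than $n^{1/2}$, $n^{2/3}$ or $n^{1-1/\Delta}$, according as the recording rate is known, unknown, or unknown and link-specific. If a fixed fraction of the true links is recorded, the number of false links per unit must be $o(n^{1/2})$, $o(n^{1/3})$ or $o(n^{1/\Delta})$, respectively.
3. An adaptive lasso step selects the true covariates when their coefficients are bounded away from zero. Under further regularity conditions, the estimator is asymptotically normal.

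We borrow three devices. The adjusted adjacency matrix is that of Lewbel et al. (2026). Increasing a correction until a moment quantity degenerates follows Lindsay (1989). Moment matching is a standard route to lower bounds (Wu and Yang, 2020).

Section 2 constructs the estimator, Section 3 states the theorems, and Section 4 discusses their scope. Proofs are in the Appendix. We write $J=\mathbf 1\mathbf 1^T-I_n$, and $x_+=\max(x,0)$.

## 2. Estimation and variable selection

### 2.1. The SAR model with an inaccurate weight matrix

Let $A$ be an unknown, nonrandom $n\times n$ adjacency matrix with zero diagonal. Put $\mathcal N_i=\{j:A_{ij}=1\}$, $d_i=|\mathcal N_i|$ and $W_{ij}=A_{ij}/d_i$, with a zero row if $d_i=0$. The matrix $X$ has rows $X_i^T$, where $X_i\in\mathbb R^p$ and $p$ is fixed. Write
$$G=(I_n-\rho W)^{-1},\qquad e=G\varepsilon,\qquad Y=GX\beta+e.$$
We observe $X$, $Y$ and a binary matrix $H$ with zero diagonal. It is independent of $(X,\varepsilon)$, and
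$$P(H_{ij}=1)=\alpha+\pi A_{ij},\qquad 0\le\alpha\le\tfrac12,\quad 0<\pi\le1-\alpha. \tag{2}$$
The entries are independent over ordered pairs. If $A$ is symmetric, we also allow a symmetric $H$ that is independent over unordered pairs. Both rates may depend on $n$. The quality of $H$ is measured by
$$\kappa=\frac{\pi^2}{\pi+n\alpha}\le1.$$
In the regimes where estimation is possible, this is of the order of recall times precision.

### 2.2. Star averages with exponential squared weights

For $\gamma\in[1,\infty]$, let $\psi_\gamma(y)=y\exp(-y^2/\gamma)$ and $Y_i^\gamma=\psi_\gamma(Y_i)$. For finite $\gamma$, the function $\psi_\gamma$ is proportional to the derivative of the exponential squared loss.

A *star* is a tuple $t=(t_0,\dots,t_s)$ of distinct units. For matrices $B_1,\dots,B_s$ and an array $f$ indexed by stars, put
$$T(B_1,\dots,B_s;f)=\frac1n\sum_t f_t\prod_{\iota=1}^s(B_\iota)_{t_0t_\iota}.$$
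We write $T_s(B;f)$ when all the matrices equal $B$.

For $\ell\le p$, let $h_{u,\ell}$ be the polynomial of degree at most $u$ on $\mathbb R^p$ whose inner product, under the law of $X_i$, is one with $x_\ell^u$ and zero with every other monomial of degree at most $u$. Let $\hat h_{u,\ell}$ be its version under the empirical law.

Take a homogeneous polynomial $F$ in $s+1$ variables and a multi-index $\mathbf u=(u_0,\dots,u_s)$ with $|\mathbf u|=\deg F$. With $G_{tt}$ the submatrix indexed by $t$, define
$$f_t=\text{coefficient of }z^{\mathbf u}\text{ in }F(\beta_\ell G_{tt}z),\qquad
\hat f_t=F(Y^\gamma_{t_0},\dots,Y^\gamma_{t_s})\prod_{\iota=0}^s\hat h_{u_\iota,\ell}(X_{t_\iota}). \tag{3}$$
The hat extends to linear combinations. Lemma 1 shows that star averages of the observable array $\hat f$ estimate those of $f$.

We choose the coordinate $\ell$ that maximizes $|n^{-1}\sum_iY_i^\gamma\hat h_{1,\ell}(X_i)|$. We relabel it as the first coordinate and change its sign, if necessary, so that this average is positive. Put $g=\beta_1G$. If $\mathbf u$ is concentrated on the position of a unit $k$, then $f_t=F(g_{t_0k},\dots,g_{t_sk})$. Thus every polynomial in these entries has an observable counterpart.

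### 2.3. Estimation of $\rho$ and the link error rates

The constants $K,\rho_0,\rho_1$ are those of Section 3. Put $\bar g=K/(1-\rho_1)$ and $\varphi(x)=(1-x/\bar g)^M$ for an integer $M\ge1$. Label stars as $(i,k)$, $(i,k,j)$ and $(i,k,j,l)$. For a candidate value $r$ of $\rho$, let $v_j=g_{ik}-rg_{jk}$, where $j=k$ is allowed. Define
$$\begin{aligned}
m_1(r,B)&=T_1(B;\varphi(g_{ik})v_k)+T_2(B;\varphi(g_{ik})v_j),\\
m_2(r,B)&=T_1(B;v_k)+T_2(B;v_j),\\
m_3(r,B)&=T_1(B;v_k^2)+T_2(B;2v_kv_j+v_j^2)+T_3(B;v_jv_l).
\end{aligned} \tag{4}$$
Let $\hat m_1,\hat m_2,\hat m_3$ use the hatted arrays.

All three functions vanish at $(\rho,A)$. The first detects uncorrected false links, and the second detects a wrong $r$. The third behaves like a variance, which stays positive while missing links are undercorrected.

Let $\bar\alpha=\sum_{i\ne j}H_{ij}/\{n(n-1)\}$, and put
$$H^\circ=H-\bar\alpha J,\qquad \bar\pi=T_1\{H^\circ;Y_i^\gamma\hat h_{1,1}(X_k)\},\qquad B(a,b)=\frac{a}{\bar\pi}H^\circ+\frac bnJ.$$
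With $C_0=\max(8K^2/\rho_0,4\bar g)$, let $(\hat\rho,\hat a,\hat b)$ minimize
$$\sum_{u=1}^3\big|\hat m_u\{r,B(a,b)\}\big|+\nu\log a \tag{5}$$
over $[\rho_0/2,1]\times[1/C_0,C_0]\times[1/K,2K]$. The penalty, with $\nu>0$, selects the smallest adequate correction. The rates are estimated by
$$\hat\pi=\bar\pi/\hat a,\qquad \hat\alpha=\bar\alpha-\hat b\hat\pi/n.$$

### 2.4. Variable selection

For $\ell\le p$, put
$$\tilde\beta_\ell=\hat b^{-1}T_1\big\{B(\hat a,\hat b);(Y_i^\gamma-\hat\rho Y_k^\gamma)\hat h_{1,\ell}(X_i)\big\}.$$
Following Zou (2006) and Wang and Leng (2007), let $\hat\beta$ minimize $\frac12\|x-\tilde\beta\|^2+\lambda_n\sum_\ell|x_\ell|/|\tilde\beta_\ell|$ over $x$. Explicitly, $\hat\beta_\ell=\tilde\beta_\ell(1-\lambda_n/\tilde\beta_\ell^2)_+$.

## 3. Large sample properties and consistency thresholds

Fix $K\ge2$ and $0<\rho_0<\rho_1<1$.

**Assumption 1.** $\rho\in[\rho_0,\rho_1]$ and $1/K\le\|\beta\|_\infty\le K$.

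**Assumption 2.** The $X_i$ are independent and identically distributed, and $X$ is independent of $\varepsilon$. Their unknown density is bounded by $K$, and $E\exp(\|X_i\|/K)\le2$.

**Assumption 3.** At least $n/K$ units have $d_i\ge2$. The numbers $\Gamma_m=\sum_i(1+d_i)^3G_{im}$ satisfy $n^{-1}\sum_m\Gamma_m^2\le K$.

The bound on $\Gamma_m$ holds for some $K$ if the degrees and the column sums of $G$ are bounded. For undirected networks, a bounded sixth moment of the degrees suffices (Appendix A.1). The vector $\varepsilon$ may absorb an intercept, spatially correlated shocks, and additive outliers in $Y$ that are independent of $(X,H)$.

For an integer $D\ge1$, put
$$\Lambda=1+\max_i\big\|\min(|e_i|,\sqrt\gamma)\big\|_{L^{2D}},\qquad \tau=\max_iE\min\Big\{1,\frac{1+e_i^2}{\gamma}\Big\},\qquad \delta_{n,s}=\frac{\Lambda^D}{\sqrt{n\kappa^s}}+\tau.$$
Theorems 1 and 2 hold along every sequence of models satisfying their conditions.

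**Theorem 1.** *There are $M$ and $\nu$, depending only on $K,\rho_0,\rho_1,p$, with the following property. Let $D=M+1$. If (2) and Assumptions 1–3 hold and $\delta_{n,3}\to0$, then*
$$|\hat\rho-\rho|+\|\tilde\beta-\beta\|+\Big|\frac{\hat\pi}{\pi}-1\Big|+\frac{n|\hat\alpha-\alpha|}{\pi}=O_p(\delta_{n,3}).$$
*In particular, suppose that $n\kappa^3\to\infty$.*

*(i) If $\max_iE|\varepsilon_i|^{2D}$ is bounded and $\gamma=\infty$, the error is $O_p\{(n\kappa^3)^{-1/2}\}$.*

*(ii) If the $e_i$ are merely uniformly tight and $\gamma\asymp\log(n\kappa^3)$, the error is $o_p(1)$.*

**Theorem 2 (Selection and asymptotic normality).** *Assume the conditions of Theorem 1. Suppose that the nonzero $|\beta_\ell|$ are at least $1/K$, and that $\delta_{n,3}^2\ll\lambda_n\ll\delta_{n,3}$. Let $\mathcal S$ be the support of $\beta$.*

*(i) With probability tending to one, $\hat\beta$ has support $\mathcal S$. Moreover, $\|\hat\beta-\tilde\beta\|=O_p(\delta_{n,3})$ and $\|\hat\beta_{\mathcal S}-\tilde\beta_{\mathcal S}\|=o_p(\delta_{n,3})$.*

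*(ii) Suppose also that $\gamma=\infty$, that $\kappa\ge1/K$, and that the degrees and the column sums of $G$ are at most $K$. Let the $\varepsilon_i$ be independent with $E\exp(|\varepsilon_i|/K)\le2$, and let the largest $|\beta_\ell|$ exceed the others by $1/K$. Then the law of $\sqrt n(\hat\rho-\rho,\hat\beta_{\mathcal S}-\beta_{\mathcal S})$ is at bounded Lipschitz distance $o(1)$ from a centered Gaussian law with bounded covariance.*

For the last theorem, fix $\Delta\ge3$ with $\rho_0\le\rho_1(\Delta-1)/\Delta$. Let $K$ be sufficiently large in terms of $\Delta$ and $p$. Take sequences $\alpha_n,\pi_n$ as in (2), and let $\kappa_n$ be the corresponding value of $\kappa$. Consider all models that satisfy Assumptions 1–3, $\max_id_i\le\Delta$ and $\max_iE|\varepsilon_i|\le K$. The entries of $H$ are independent over ordered pairs, with
$$P(H_{ij}=1)=\alpha_n+\pi_n\bar A_{ij}.$$
Three classes are distinguished:

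- **Known rates:** $\bar A=A$.
- **Unknown common rates:** $\bar A=VA$ for an unknown $V\in[1/K,1]$.
- **Link-specific rates:** $\bar A$ is unknown, with $A/K\le\bar A\le A+KJ/n$ entrywise.

**Theorem 3 (Sharp thresholds).** *Let $s=2,3,\Delta$ for these three classes, respectively. A sequence of estimators of $\rho$ that is consistent uniformly over the class exists if and only if $n\kappa_n^s\to\infty$.*

The exponent is the number of links at one unit that must be recorded together. The lower bounds hold although $\alpha_n$ is known, and they use independent, centered errors with all moments.

## 4. Conclusions and discussions

Under our assumptions, random damage to the weight matrix can be undone without side information. Ignorance of the error rates raises the threshold exponent from 2 to 3, and heterogeneity raises it to the maximum degree.

Several limits should be kept in mind.

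- We exclude $\rho=0$, where the responses say nothing about the links.
- The lower bounds use directed networks, units without neighbors and unequal error variances. Smaller classes may have lower thresholds.
- We do not claim that $(n\kappa^3)^{-1/2}$ is the minimax rate above the threshold when $\kappa\to0$.
- The estimator uses bounds on the model constants, and $M$ may be large. Its finite-sample behavior and the estimation of its variance are not studied.

## Appendix. Proof of theorems

Positive constants $c,C$ depend only on the model constants and on any polynomials that have been fixed.

### A.1. Preliminaries

The matrix $G=\sum_u\rho^uW^u$ is nonnegative, with $G_{kk}\ge1$ and row sums at most $1/(1-\rho_1)$. From $G=I_n+\rho WG$,
$$d_i\big(G_{ik}-1_{\{i=k\}}\big)=\rho\sum_{j\in\mathcal N_i}G_{jk}. \tag{A.1}$$
In particular, $G_{ik}\ge\rho/d_i$ on links.

Let $z\ge0$ be supported on a nonempty set $S$, and let $w=Gz$. Outside $S$ we have $w_i=\rho(Ww)_i\le\rho\max_jw_j$. The maximum of $w$ is therefore attained on $S$, which gives the maximum principle
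$$w_i\le\rho\max_{k\in S}w_k\qquad(i\notin S). \tag{A.2}$$

Since $\Gamma_m\ge(1+d_m)^3$, Assumption 3 gives $n^{-1}\sum_i(1+d_i)^6\le K$. Conversely, let $A$ be symmetric. Isolated units have $\Gamma_m=1$. For the others, $d_iG_{im}=d_mG_{mi}$ gives $\Gamma_m\le8d_m(Gd^2)_m$, where $d^2=(d_i^2)_i$. The operator $G$ has norm at most $1/(1-\rho)$ on each $L^u$ space weighted by the degrees. Hölder's inequality with exponents $5$ and $5/4$ then gives $\sum_m\Gamma_m^2\le n+C\sum_md_m^6$.

The laws allowed by Assumption 2 form a weakly compact set on which moments are continuous, and each has a density. Their moment matrices of any fixed order are therefore uniformly positive definite. Hence the coefficients of $h_{u,\ell}$ are bounded, and those of $\hat h_{u,\ell}-h_{u,\ell}$ are $O_p(n^{-1/2})$.

**Lemma 1.** *Let Assumptions 1–3 hold. Suppose that $EH=\alpha J+\pi\bar A$ with $0\le\bar A\le A+KJ/n$, and put $\Xi=(H-EH)/\pi$. Let $s\le3$, or let $s$ be fixed and the degrees bounded. For $f,\hat f$ in (3) with $\deg F\le D$,*
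$$T_s\{q(\bar A+\Xi)+\mu J/n;\hat f\}-T_s(q\bar A+\mu J/n;f)=O_p(\delta_{n,s}),$$
*uniformly over bounded $(q,\mu)$.*

*Proof.* By multilinearity, it suffices to treat forms in which each matrix is $\bar A$, $J/n$ or $\Xi$. First let $f'_t$ be a product of at most $D$ of the variables $Y^\gamma_{t_\iota}$ and a fixed polynomial in the covariates of $t$. We have
$$|Y_i^\gamma|\le\min(|e_i|,\sqrt\gamma)+|(GX\beta)_i|.$$
The last term has bounded moments and is independent of $e$. Thus $\|f_t'\|_{L^2}\le C\Lambda^D$.

*Step 1: link noise.* Suppose that $u\ge1$ of the matrices are $\Xi$. Sum over the other $s-u$ leaves. The coefficient of a product of $u$ entries in row $i$ of $\Xi$ is independent of $\Xi$, and has $L^2$ norm at most $Cn^{-1}\Lambda^D(1+d_i)^{s-u}$.

Two such terms are uncorrelated unless they involve the same set of unordered pairs. Each set arises from boundedly many terms. Also $\sum_jE\Xi_{ij}^2\le C(1+d_i)/\kappa$. The second moment of the form is therefore at most
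$$C\Lambda^{2D}n^{-2}\sum_i(1+d_i)^{2s-u}\kappa^{-u}\le C\Lambda^{2D}/(n\kappa^s).$$

*Step 2: covariate noise.* Now let all the matrices be nonrandom, and call the form $T$. Replace $X_m$ by an independent copy. Since $|\psi_\gamma'|\le1$ and $G_{mm}\ge1$, the change in $f'_t$ has $L^2$ norm at most $C\Lambda^D\sum_\iota G_{t_\iota m}$. The change in $nT$ thus has norm at most
$$C\Lambda^D\sum_i\Big[(1+d_i)^sG_{im}+(1+d_i)^{s-1}\sum_j(A_{ij}+n^{-1})G_{jm}\Big]\le C\Lambda^D\Gamma_m,$$
by (A.1) and Assumption 3. The Efron–Stein inequality, applied given $\varepsilon$, yields $E\operatorname{Var}(T\mid\varepsilon)\le C\Lambda^{2D}/n$.

*Step 3: the conditional mean.* Let $f'$ be $\hat f$ with $h$ in place of $\hat h$, and put $u=\deg F$. Condition on $\varepsilon$ and the covariates outside $t$. Then $Y_t=y+G_{tt}\xi$, where $y$ is fixed and $\xi_\iota=\beta^TX_{t_\iota}$.

Consider a monomial of total degree at most $u$ in the covariates of $t$. It is orthogonal to $\prod_\iota h_{u_\iota,\ell}(X_{t_\iota})$ unless it equals $\prod_\iota X_{t_\iota\ell}^{u_\iota}$, in which case the inner product is one. For $\gamma=\infty$, this gives $E(f_t'\mid\varepsilon)=f_t$ exactly.

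For finite $\gamma$ and $u\ge1$, let $Q_\gamma=F\circ\psi_\gamma-F$, with $\psi_\gamma$ acting coordinatewise. By homogeneity, $Q_\gamma(x)=\gamma^{u/2}Q_1(x/\sqrt\gamma)$. The derivatives of $Q_1$ of order $u$ are bounded, and $Q_1$ vanishes to order $u+2$ at zero. So the derivatives of $Q_\gamma$ of order $u$ are at most $C\min(1,\|x\|^2/\gamma)$.

Expand $Q_\gamma(y+G_{tt}\xi)$ in $\xi$ to order $u-1$. The Taylor polynomial contributes zero, by orthogonality. Bounding the remainder and using the independence of $e$ and $X$ gives $E|E(f'_t\mid\varepsilon)-f_t|\le C\tau$. The total weight of the stars in $T$ is bounded, so the resulting bias is $O_p(\tau)$.

*Step 4: estimated polynomials.* Replacing $h$ by $\hat h$ adds finitely many forms of the type in Steps 1 and 2. Each is $O_p[\Lambda^D\{1+(n\kappa^s)^{-1/2}\}]$ and has a coefficient $O_p(n^{-1/2})$. Their sum is $O_p(\delta_{n,s})$. ∎

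Suppose that $\delta_{n,0}\to0$. Lemma 1 with $s=0$ shows that the averages used to choose the first coordinate equal $\beta_\ell\operatorname{tr}(G)/n+o_p(1)$. With probability tending to one, the chosen coordinate therefore has $\beta_1\ge1/(2K)$. There are only $2p$ choices of coordinate and sign, so we may treat the choice as fixed. The matrix $g$ then has row sums at most $\bar g$.

### A.2. Identification

Put $Q=4KC_0^2$. For $\theta=(r,q,\mu)$, let $m(\theta)\in\mathbb R^3$ collect the values $m_u(r,qA+\mu J/n)$. Let $\theta_0=(\rho,1,0)$.

**Lemma 2.** *There are $M$ and $c_*\in(0,1]$, depending only on the model constants, such that the following holds for large $n$. We have $m(\theta_0)=0$, and*
$$\|m(\theta)\|_1+(q-1)_+\ge c_*\|\theta-\theta_0\|_1$$
*on $[\rho_0/2,1]\times[1/Q,Q]\times[-Q,Q]$.*

*Proof.* Constants in this proof do not depend on $M$. Put $x=|r-\rho|$, $y=|q-1|$ and $z=|\mu|$. For a link $(i,k)$, equation (A.1) gives
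$$R_{ik}:=v_k+q\sum_{j\in\mathcal N_i\setminus\{k\}}v_j=q(1-r/\rho)d_ig_{ik}+(1-q)v_k. \tag{A.3}$$
Expanding (4) at $\mu=0$, with sums over links,
$$m_1=\frac qn\sum\varphi(g_{ik})R_{ik},\qquad m_2=\frac qn\sum R_{ik},\qquad m_3=\frac qn\sum\Big\{R_{ik}^2+q(1-q)\sum_{j\in\mathcal N_i\setminus\{k\}}v_j^2\Big\}.$$
Hence $m(\theta_0)=0$. Moving $\mu$ away from zero changes $m_2$ and $m_3$ by at most $Cz$. Since $d_ig_{ik}\ge\beta_1\rho$ on links,
$$|m_2|\ge cx-C(y+z). \tag{A.4}$$

Next let $q\le1$, $d_i\ge2$ and $j\in\mathcal N_i\setminus\{k\}$. By (A.2),
$$v_j-v_k=r(g_{kk}-g_{jk})\ge r(1-\rho)\beta_1\ge c.$$
We also have $v_j-v_k=v_j+q\sum_lv_l-R_{ik}$, where $l$ ranges over $\mathcal N_i\setminus\{k\}$. The Cauchy–Schwarz inequality gives $R_{ik}^2+\sum_lv_l^2\ge c^2/(d_i+3)$. Summing over $k$ and over the units with $d_i\ge2$,
$$m_3\ge cy-Cz\qquad(q\le1). \tag{A.5}$$

Finally, with $B=qA+\mu J/n$, write
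$$m_1=\frac1n\sum_{i\ne k}B_{ik}\varphi(g_{ik})R'_{ik},\qquad R'_{ik}=v_k+\sum_{j\ne i,k}B_{ij}v_j,$$
and split $B_{ik}$ into its two terms.

On links, (A.3) gives $|R'_{ik}|\le C(1+d_i)(x+y+z)$. Also $\varphi(g_{ik})\le\exp(-cM/d_i)\le Cd_i/M$ there. The term $qA_{ik}$ thus contributes at most $C(x+y+z)/M$ in absolute value.

For every $i\ne k$,
$$|\varphi(g_{ik})R'_{ik}+rg_{kk}|\le C\Big\{(M+1+d_i)g_{ik}+\sum_j|B_{ij}|g_{jk}\Big\}.$$
The right side sums over $k$ to at most $C(M+1+d_i)$. The term $\mu/n$ therefore contributes $-\mu\{r\operatorname{tr}(g)/n+O(M/n)\}$. For large $n$,
$$|m_1|\ge cz-C(x+y+z)/M. \tag{A.6}$$

By (A.4) and (A.5), $x+y\le C\{\|m\|_1+(q-1)_++z\}$. Inserting (A.6) gives
$$x+y+z\le C\{\|m\|_1+(q-1)_+\}+C(x+y+z)/M.$$
Choose $M\ge2C$. ∎

### A.3. Proof of Theorem 1

Take $M$ from Lemma 2 and $\nu=c_*/(2Q)$. Write $\delta=\delta_{n,3}$ and $\bar d=n^{-1}\sum_id_i\in[2/K,K]$. We have
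$$H^\circ=\pi(A+\Xi-\omega J/n),\qquad \omega=\frac1{n-1}\sum_{i\ne j}(A+\Xi)_{ij}=\bar d+O_p(\delta).$$
By Lemma 1, $\bar\pi/\pi=n^{-1}\sum_{i,k}A_{ik}g_{ik}+O_p(\delta)$. The leading term lies in $[\rho_0/(2K^2),\bar g]$. So $\bar\pi/\pi\in[2/C_0,C_0/2]$ with probability tending to one.

Put $q=a\pi/\bar\pi$ and $\mu=b-q\omega$. Then $B(a,b)=q(A+\Xi)+\mu J/n$. With probability tending to one, the domain of (5) maps into that of Lemma 2, and its image contains a fixed neighborhood of $\theta_0$. Up to a term that does not depend on $\theta$, criterion (5) equals $\|\hat m(\theta)\|_1+\nu\log q$.

For $q\ge1$ we have $\log q\ge(q-1)/Q$, and for $q\le1$ we have $|\log q|\le Q(1-q)$. In both cases Lemma 2 gives
$$\|m(\theta)\|_1+\nu\log q\ge c\|\theta-\theta_0\|_1.$$
The arrays in (4) are polynomials in $r$, so Lemma 1 gives $\sup_\theta\|\hat m-m\|_1=O_p(\delta)$. Comparing the criterion at its minimizer $\hat\theta$ and at $\theta_0$ yields $\|\hat\theta-\theta_0\|_1=O_p(\delta)$.

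The bounds for the rates follow from $\hat\pi/\pi=1/\hat q$ and $n(\hat\alpha-\alpha)/\pi=-\hat\mu/\hat q$. Moreover, $\hat b=\hat q\omega+\hat\mu=\bar d+O_p(\delta)$. By Lemma 1 and (A.1),
$$\hat b\tilde\beta_\ell=\frac{\beta_\ell}{n}\sum_{i,k}A_{ik}(G_{ii}-\rho G_{ki})+O_p(\delta)=\beta_\ell\bar d+O_p(\delta).$$
This proves the main bound.

In case (i), $\tau=0$, and $\Lambda$ is bounded by Minkowski's inequality. In case (ii), $\Lambda\le1+\sqrt\gamma$, and tightness gives $\tau\to0$. ∎

### A.4. Proof of Theorem 2

(i) If $\beta_\ell=0$, then $\tilde\beta_\ell^2=o_p(\lambda_n)$, so $\hat\beta_\ell=0$ with probability tending to one. Otherwise, $|\hat\beta_\ell-\tilde\beta_\ell|\le\lambda_n/|\tilde\beta_\ell|=O_p(\lambda_n)$.

(ii) The choice of the first coordinate is now nonrandom with probability tending to one, and $\delta_{n,3}\asymp n^{-1/2}$. Let $Z_n$ collect the forms $T(B_1,\dots,B_s;f')$ with $s\le3$ and $B_\iota\in\{A+\Xi,J/n\}$. Here $f'$ ranges over the monomials of sufficiently large fixed degree in the responses and covariates of the star. The sample moments of $X$ are among these forms.

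We claim that every joint cumulant of $nZ_n$ is $O(n)$. Substitute $Y_i=\sum_mG_{im}(\beta^TX_m+\varepsilon_m)$. Each coordinate becomes a sum over labelings of a fixed tree by units. Its edges carry entries of $G$, $J/n$ or $A+\Xi$, and its vertices carry functions of $(X_m,\varepsilon_m)$.

A joint cumulant of such products vanishes unless the labeled trees are connected through shared labels. Since $\kappa\ge1/K$, we have $E|(A+\Xi)_{ij}|^u\le C_u(A_{ij}+1/n)$ for $u\ge1$. A nonzero cumulant is thus bounded by a constant times the product of the nonrandom entries and one factor $(A+A^T+J/n)_{ij}$ for each distinct random pair.

Fix one of the finitely many patterns of coinciding labels. The result is a connected graph whose edges carry matrices with bounded row and column sums, because $A\le KG/\rho_0$. Keep a spanning tree and sum over its leaves in turn. This gives $O(n)$ and proves the claim. By the method of moments, $\sqrt n(Z_n-EZ_n)$ is asymptotically Gaussian along every subsequence on which its bounded covariance converges.

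Now $\hat m(\theta)$ is a smooth function of $(\theta,Z_n)$, with uniformly bounded derivatives near $(\theta_0,EZ_n)$. By Step 3 of Lemma 1, it equals $m(\theta)$ when $Z_n=EZ_n$. By Lemma 2, the Jacobian $\mathcal J$ of $m$ at $\theta_0$ satisfies $\|\mathcal Jx\|_1\ge c_*\|x\|_1$ on a half-space, and hence for all $x$. The implicit function theorem gives a zero $\theta^\circ$ of $\hat m$ that is a smooth function of $Z_n$ and equals $\theta_0$ at $EZ_n$.

On a small fixed ball around $\theta_0$, with probability tending to one,
$$\|\hat m(\theta)\|_1\ge\tfrac12c_*\|\theta-\theta^\circ\|_1.$$
On this ball $\nu\log q$ has Lipschitz constant at most $2\nu<c_*/2$. The consistent minimizer $\hat\theta$ therefore equals $\theta^\circ$. It follows that $(\hat\rho,\tilde\beta)$ is a smooth function of $Z_n$, with value $(\rho,(1-1/n)\beta)$ at $EZ_n$. The delta method and part (i) finish the proof. ∎

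### A.5. Proof of Theorem 3: sufficiency

Take $\gamma=\max\{1,\log(n\kappa_n^s)\}$. Since $E|e_i|\le C$, we have $\tau\le C/\sqrt\gamma$. Thus $\delta_{n,s}\to0$ for every fixed $D$.

*Known rates.* By (A.3), $m_2(r,A)$ is affine in $r$, vanishes at $\rho$, and has slope bounded away from zero. By Lemma 1 with stars of at most two leaves, the zero of $\hat m_2\{r,(H-\alpha_nJ)/\pi_n\}$ is uniformly consistent.

*Unknown common rates.* The actual value of $\kappa$ lies in $[\kappa_n/K^2,\kappa_n]$, so Theorem 1 applies.

*Link-specific rates.* Put $B=H^\circ/\pi_n+(\Delta+K+1)J/n$. As in A.3, $B=\bar A+\Xi+\mu J/n$, where $\mu$ is nonnegative and bounded with probability tending to one. On this event, $\bar B=\bar A+\mu J/n$ has bounded row sums and satisfies $\bar B\ge A/K$.

For a star $(i,k_1,\dots,k_u)$ and $z\in[0,1]^u$, let $w_j(z)=\sum_\iota g_{jk_\iota}z_\iota\in[0,\bar g]$. Define
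$$\Phi(r)=\sum_{u=1}^{\Delta}T_u\Big(\bar B;\int_{[0,1]^u}\big\{w_i(z)-r\max_\iota w_{k_\iota}(z)\big\}_+dz\Big).$$
By (A.2), $\Phi(r)=0$ for $r\ge\rho$.

Fix $\zeta\in(0,1)$ and $0\le r\le\rho-\zeta$. Consider a star whose leaves are exactly $\mathcal N_i$. By contraction, there is $w^*\in[0,1]^n$ with $w^*=1$ on $\mathcal N_i$ and $w^*=\rho Ww^*$ elsewhere. Then $w_i^*=\rho$. The vector $z^*=(I_n-\rho W)w^*$ is supported on $\mathcal N_i$ and has entries in $[0,1]$.

At $z^*$ the integrand equals $\beta_1(\rho-r)$. It is uniformly Lipschitz in $z$, so its integral is at least $c\zeta^{\Delta+1}$. At least $n/K$ units have such a star. Hence
$$\Phi(r)\ge c_1\zeta^{\Delta+1}\qquad(0\le r\le\rho-\zeta),$$
with $c_1$ depending only on the model constants.

For each $r$ in the grid $\zeta\mathbb Z\cap[0,2]$, approximate the integrand uniformly on $[0,\bar g]^{u+1}$ by a polynomial in $(w_i,w_{k_1},\dots,w_{k_u})$. The integral of this polynomial over $z$ is a fixed linear combination of arrays $f$ from (3), with $u_0=0$. With a sufficiently accurate approximation, Lemma 1 gives a statistic satisfying
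$$|\hat\Phi(r)-\Phi(r)|\le\tfrac14c_1\zeta^{\Delta+1}+o_p(1),$$
uniformly over the class.

The smallest grid point with $\hat\Phi(r)<c_1\zeta^{\Delta+1}/2$ is therefore within $\zeta$ of $\rho$, with probability tending to one uniformly. Letting $\zeta\to0$ sufficiently slowly gives a uniformly consistent estimator. ∎

### A.6. Proof of Theorem 3: necessity

Pass to a subsequence on which $n\kappa^s$ is bounded, and drop the subscript $n$. Then $\kappa\to0$. We construct two priors, indexed by $d\in\{\Delta-1,\Delta\}$, with $\rho=\sigma d$ and $\sigma=\rho_1/\Delta$.

*Step 1: moment matching.* Write $(d)_m=d(d-1)\cdots(d-m+1)$. We need numbers $\eta_d\in[1/8,1/2]$ and variables $V_d\in[1/K,1]$ such that
$$\eta_d\,(d)_m\,EV_d^m\ \text{ does not depend on }d,\qquad 1\le m<s. \tag{A.7}$$
Take $\eta_\Delta=1/4$, and choose the rest as follows.

- For known rates, let $V_{\Delta-1}=V_\Delta=1$ and $\eta_{\Delta-1}=\Delta/\{4(\Delta-1)\}$.
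- For unknown common rates, let $V_{\Delta-1}=1$, $V_\Delta=(\Delta-2)/(\Delta-1)$ and $\eta_{\Delta-1}=\Delta(\Delta-2)/\{4(\Delta-1)^2\}$.
- For link-specific rates, let $\eta_{\Delta-1}=1/4$. The density $\Delta x^{-\Delta-1}$ on $[1,\infty)$ has $m$th moment $\Delta/(\Delta-m)=(\Delta)_m/(\Delta-1)_m$ for $m<\Delta$. The mean of an integrable vector lies in the convex hull of its range. So some finitely supported $V'\ge1$ has the same first $\Delta-1$ moments. Put $V_\Delta=1/\max V'$ and $V_{\Delta-1}=V_\Delta V'$.

*Step 2: the priors.* Let $X_i$ be uniform on $[-1,1]^p$, and let $\beta=(1,0,\dots,0)^T$. The first $N=\lfloor n/2\rfloor$ units are *sources*. They have no neighbors, and their errors are uniform on $[-1,1]$. Their responses $Z_1,\dots,Z_N$ are independent, identically distributed and bounded by 2.

Each remaining unit independently draws its neighbor set $S$. With probability $\eta_d$, it is a uniform $d$-subset of the sources, and otherwise it is empty. The unit also draws a copy $V$ of $V_d$, and its row of $\bar A$ is $V$ times its row of $A$. Its error is a standard Laplace variable plus $\sigma$ times the sum of $\Delta-|S|$ fresh copies of $Z_1$.

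Each prior gives probability tending to one to its class. Indeed, a positive fraction of the units have $d\ge2$ neighbors. Also $G=I_n+\rho W$, so $\Gamma_m$ is at most $(1+\Delta)^3$ times one plus the in-degree of $m$. The sum of squared in-degrees is
$$\sum_id_i+\sum_{i\ne i'}|\mathcal N_i\cap\mathcal N_{i'}|.$$
Given the out-degrees, the terms for distinct unordered pairs are uncorrelated, with first and second moments $O(1/N)$. Chebyshev's inequality gives Assumption 3 for a sufficiently large $K$.

Given $Z$, the other units provide independent, identically distributed observations
$$\big(Y_i-X_{i1},\,(H_{ik})_{k\le N}\big).$$
Call their law $P_d$. All remaining data are independent of these observations given $Z$, and have the same law under both priors.

*Step 3: comparison of coefficients.* For a set $U$ of at most $\Delta$ sources, let $L_U(y)$ be the conditional density of $Y_i-X_{i1}$ given $Z$ and $S=U$, divided by the Laplace density. Here the error is defined by the rule of Step 2 for every size of $U$. The non-Laplace part is bounded by 2, so $\exp(-2)\le L_U\le\exp(2)$. By the choice of errors,
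$$E\{L_S(y)\mid Z_U\}=L_U(y)\qquad(U\subset S).$$
Define
$$\Theta_U^d(y)=E\big\{(\pi V)^{|U|}1_{\{U\subset S\}}L_S(y)\mid Z\big\},$$
which is zero for $|U|>d$. For $1\le m=|U|\le d$, it equals $\eta_d\pi^mEV_d^m(d)_m/(N)_m$ times the average of $L_S$ over $d$-sets $S\supset U$.

Given $Z_U$, this average is a bounded U-statistic with mean $L_U$ and variance $O(1/N)$. Likewise, $\Theta_\emptyset^d$ has mean $L_\emptyset$ and variance $O(1/N)$. By (A.7), uniformly in $y$,
$$E\big\{\Theta_U^{\Delta-1}(y)-\Theta_U^\Delta(y)\big\}^2\le C(\pi/N)^{2m}\big(N^{-1}+1_{\{m\ge s\}}\big),\qquad 0\le m\le\Delta. \tag{A.8}$$

*Step 4: the case $\alpha\ge\pi/n$.* Use the reference law under which $y$ is Laplace and the $H_{ik}$ are independent Bernoulli variables with mean $\alpha$. The density of $P_d$ is
$$\sum_U\Theta_U^d(y)\prod_{k\in U}\frac{H_{ik}-\alpha}{\alpha(1-\alpha)}.$$
It is at least $\exp(-2)/2$, because $S$ is empty with probability at least $1/2$. The products are orthogonal, with second moments at most $(2/\alpha)^{|U|}$. Since $\pi^2/(N\alpha)\le C\kappa$, (A.8) gives
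$$E\chi^2(P_{\Delta-1}\|P_\Delta)\le C\sum_{m=0}^\Delta\Big(\frac{\pi^2}{N\alpha}\Big)^m\big(N^{-1}+1_{\{m\ge s\}}\big)\le C(N^{-1}+\kappa^s). \tag{A.9}$$

*Step 5: the case $\alpha<\pi/n$.* Here $\kappa\ge\pi/2$. The data can be generated from an experiment with no false links and rate $\pi/(1-\alpha)$, by switching each off-diagonal zero of $H$ to one with probability $\alpha$. It therefore suffices to treat $\alpha=0$ and $\pi=O(\kappa)\to0$.

Let $p_d(U,y)$ be the joint density of the recorded set $U$ and $y$, relative to counting measure times the Laplace law. Inclusion–exclusion gives
$$p_d(U,y)=\sum_{U'\supset U}(-1)^{|U'\setminus U|}\Theta_{U'}^d(y).$$
For $|U|=m\le\Delta$, Minkowski's inequality and (A.8) yield
$$\|p_{\Delta-1}(U,y)-p_\Delta(U,y)\|_{L^2}\le CN^{-m}\big(\pi^mN^{-1/2}+\pi^{\max(m,s)}\big).$$
Directly from the construction, $p_\Delta(U,y)\ge c(\pi/N)^m$. Summing over $U$,
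$$E\chi^2(P_{\Delta-1}\|P_\Delta)\le C\sum_{m=0}^\Delta\big(\pi^m/N+\pi^{2\max(m,s)-m}\big)\le C(N^{-1}+\pi^s).$$
Thus the final bound in (A.9) holds in this case too.

*Step 6: conclusion.* By the chain rule and (A.9), the Kullback–Leibler divergence between the two laws of the complete data is at most $C(1+n\kappa^s)$, which is bounded. For any test, the two error probabilities sum to at least $\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009, Lemma 2.6).

The two values of $\rho$ differ by $\sigma>0$, and both priors concentrate on the class. A uniformly consistent estimator would give a test whose error probabilities both tend to zero. This is a contradiction. ∎

## References

Boucher, V., Houndetoungan, A., 2025. Estimating peer effects using partial network data. arXiv:2509.08145.

Chandrasekhar, A., Lewis, R., 2011. Econometrics of sampled networks. Working paper.

Chang, J., Kolaczyk, E.D., Yao, Q., 2022. Estimation of subgraph densities in noisy networks. J. Amer. Statist. Assoc. 117, 361–374.

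Cliff, A.D., Ord, J.K., 1973. Spatial Autocorrelation. Pion, London.

Hardy, M., Heath, R.M., Lee, W., McCormick, T.H., 2019. Estimating spillovers using imprecisely measured networks. arXiv:1904.00136.

Hayes, A., Levin, K., 2026. Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Hoshino, T., 2026. Network-adjusted GMM estimation under network uncertainty. arXiv:2607.10613.

Lewbel, A., Qu, X., Tang, X., 2024. Ignoring measurement errors in social networks. Econom. J. 27, 171–187.

Lewbel, A., Qu, X., Tang, X., 2026. Estimating social network models with link misclassification. arXiv:2509.07343.

Li, Y., de Paula, Á., Wang, W., 2026. Estimating network spillovers under dense measurement error. arXiv:2607.19625.

Lindsay, B.G., 1989. Moment matrices: applications in mixtures. Ann. Statist. 17, 722–740.

Song, Y., Liang, X., Zhu, Y., Lin, L., 2021. Robust variable selection with exponential squared loss for the spatial autoregressive model. Comput. Statist. Data Anal. 155, 107094.

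Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Wang, H., Leng, C., 2007. Unified LASSO estimation by least squares approximation. J. Amer. Statist. Assoc. 102, 1039–1048.

Wang, X., Jiang, Y., Huang, M., Zhang, H., 2013. Robust variable selection with exponential squared loss. J. Amer. Statist. Assoc. 108, 632–643.

Wu, Y., Yang, P., 2020. Polynomial methods in statistical inference: theory and practice. Found. Trends Commun. Inf. Theory 17, 402–586.

Zou, H., 2006. The adaptive lasso and its oracle properties. J. Amer. Statist. Assoc. 101, 1418–1429.
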